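# THE SHARP RATE OF INERTIAL SOFT-THRESHOLDING WITHOUT STRICT COMPLEMENTARITY OR UNIQUENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study I-ISTA, the proximal heavy-ball method of Johnstone and Moulin for ℓ₁-regularized least-squares. Its original rate theorem requires inertia $\beta<1/3$, strict complementarity, and linearly independent active columns. We remove all three requirements. I-ISTA converges for every $\beta\in[0,1)$ and every step-size $0<\tau<2(1+\beta)/\lambda_{\max}$. Asymptotically it is at least as fast as the heavy ball method on quadratics with spectrum in $[\mu_*,L_*]$. Here $\mu_*$ and $L_*$ measure curvature on the optimal face, and $\mu_*$ is positive even if the solution is degenerate or not unique. The bound is attained on every instance for a range of parameters that includes the optimal tuning, and on nondegenerate instances for all admissible parameters. If $\mu_*$ is known, I-ISTA can be tuned to the asymptotic rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=\lambda_{\max}/\mu_*$. If $L_*$ is also known, a restart test reduces $\kappa$ to $L_*/\mu_*$. The results extend to every polyhedral regularizer.

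***Index Terms***— Heavy ball method, inertial forward-backward splitting, lasso, degenerate solutions, linear convergence.

## 1. INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\tfrac12\|y-Ax\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is nonzero and $r$ is proper, convex and lower semi-continuous. We assume that the solution set $X^*$ is nonempty. The main case is Problem ℓ₁-LS, in which $r=\gamma\|\cdot\|_1$ with $\gamma\ge0$. In compressed sensing $m<n$, so $f$ is not strongly convex and fast convergence must come from the structure of $r$.

Johnstone and Moulin [1] added a heavy-ball term to iterative soft-thresholding and called the result I-ISTA. They proved that the iteration eventually becomes linear, and read its rate from the eigenvalues of a matrix. This argument needs a nondegenerate solution. It also needs global convergence, which confined their theorem to $\beta<1/3$. They left the range $\beta\in[0,1)$ as an open problem.

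At a degenerate solution the support of the iterates need not settle, so there may be no single matrix to analyze. We show that the heavy-ball rate survives nevertheless.

### 1.1. Contributions in this Paper

We first prove convergence of I-ISTA on the entire stability region of the heavy ball method (Theorem 1). Our main result, Theorem 3, bounds the asymptotic rate on this region for polyhedral $r$, without any nondegeneracy, rank or uniqueness assumption. Theorem 4 gives matching lower bounds. Theorem 5 shows that a restart test removes $\lambda_{\max}$ from the optimal rate. Proposition 1 covers the increasing inertia used in the experiments of [1].

### 1.2. Notation

Let $H\triangleq A^TA$, with largest eigenvalue $\lambda_{\max}$. For an index set $E$, let $\lambda^E_{\min}$ and $\lambda^E_{\max}$ be the extreme eigenvalues of $A_E^TA_E$. The *rate* of a sequence $x^k\to\bar x$ is $\limsup_k\|x^k-\bar x\|^{1/k}$. Constants in $O(\cdot)$ may depend on the instance, the parameters and the starting point, and $O(0^k)$ means zero for large $k$.

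For a closed convex set $S$, we write $P_S$ for the projection and $\mathcal T_S(x)$, $\mathcal N_S(x)$ for the tangent and normal cones. A function is *polyhedral* if its epigraph is a polyhedron. We use the following standard facts about a nonempty polyhedron $S=\{x:Bx\le b\}$.

- It has finitely many distinct tangent and normal cones, all polyhedral.
- If $d\in\mathcal T_S(x)$, then $x+td\in S$ for small $t>0$.
- If $x'\in S$ is close enough to $x\in S$, then $\mathcal N_S(x')\subseteq\mathcal N_S(x)$.
- (Hoffman's bound [2].) There is a constant $C$ with $\operatorname{dist}(x,S)\le C\|(Bx-b)_+\|$ for all $x$.

## 2. PREVIOUS ALGORITHMS

### 2.1. ISTA

ISTA repeats $x^{k+1}=\operatorname{prox}_{\tau r}(x^k-\tau\nabla f(x^k))$, where $\operatorname{prox}_{\tau r}(v)$ minimizes $\tau r+\frac12\|\cdot-v\|^2$. For Problem ℓ₁-LS, Hale, Yin and Zhang [3] proved finite identification of zeros and signs, and obtained explicit linear rates. Linear convergence of ISTA does not require nondegeneracy [4], but the rate is not accelerated.

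### 2.2. The Heavy Ball Method

Polyak's method [5] adds $\beta(x^k-x^{k-1})$ to a gradient step. On a quadratic with condition number $\kappa$, its best rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On general smooth strongly convex functions this tuning can cycle [6], and no fixed tuning is accelerated in the worst case [7].

### 2.3. Inertial Forward-Backward Splitting

The proximal heavy-ball iteration goes back to Moudafi and Oliny [8]. For general smooth $f$, it converges when $\tau\lambda_{\max}<2(1-\beta)$, with $\lambda_{\max}$ read as the Lipschitz constant of $\nabla f$ [9, 10].

For Problem ℓ₁-LS, let $E$ be the support of the limit. Assume $\lambda^E_{\min}>0$ and strict complementarity, that is, $|\nabla f(x^*)_i|<\gamma$ for $i\notin E$. Theorem 3 of [1] states that I-ISTA is then faster than ISTA, and that it has the rate

$$\max\left\{\frac{\sqrt{\kappa_E}-1}{\sqrt{\kappa_E}+1},\ 1-\sqrt{\frac2{\kappa'+1}}\right\},\qquad \kappa_E=\frac{\lambda^E_{\max}}{\lambda^E_{\min}},\quad\kappa'=\frac{\lambda_{\max}}{\lambda^E_{\min}}, \tag{2}$$

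provided the square of (2) is below $1/3$.

### 2.4. Known Accelerated Rates

Liang, Fadili and Peyré [11] describe the local rates of a broad family of inertial methods under nondegeneracy. Johnstone and Moulin [10] analyze the variant that evaluates the gradient at the extrapolated point. They reduce it to a problem on an orthant, and obtain rates no better than $1-\sqrt{\mu/\lambda_{\max}}$, where $\mu$ is a local curvature. This requires local strong convexity or strict complementarity.

Under quadratic growth with constant $\mu$ and without uniqueness, Aujol et al. [12] bound the objective gap of a FISTA variant by $O((1-c\sqrt{\mu/\lambda_{\max}})^k)$ with $c<1$. If $f$ is $\mu$-strongly convex, the methods of Upadhyaya et al. [13] have rate $1-\sqrt{\mu/\lambda_{\max}}$ in distance. These last two results are non-asymptotic and allow non-quadratic $f$. Our rates are asymptotic and specific to (1), but they are faster and need none of these hypotheses.

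## 3. I-ISTA AND ITS GLOBAL CONVERGENCE

**Algorithm 1** I-ISTA [1]

**Require:** $\tau>0$, $\beta\in[0,1)$, and points $x^{-1},x^0$ (in [1], $x^{-1}=x^0$).

For $k=0,1,\dots$, set
$$x^{k+1}=\operatorname{prox}_{\tau r}\big(x^k-\tau\nabla f(x^k)+\beta(x^k-x^{k-1})\big).$$

Fix $x^*\in X^*$ and let $g^*\triangleq-\nabla f(x^*)\in\partial r(x^*)$. Define the convex function

$$D(x)\triangleq r(x)-r(x^*)-\langle g^*,x-x^*\rangle\ge0.$$

With $F^*\triangleq F(x^*)$, we have

$$F(x)-F^*=\tfrac12\|A(x-x^*)\|^2+D(x). \tag{3}$$

Hence $Ax^*$, $g^*$ and $D$ do not depend on the choice of $x^*$.

Put $e^k\triangleq x^k-x^*$, $\Delta^k\triangleq x^k-x^{k-1}$, $D_k\triangleq D(x^k)$ and $M\triangleq(1+\beta)I-\tau H$. Algorithm 1 becomes

$$x^{k+1}=\operatorname{prox}_{\tau D}(v^k),\qquad v^k\triangleq x^k-\tau He^k+\beta\Delta^k. \tag{4}$$

Equivalently,

$$e^{k+1}-Me^k+\beta e^{k-1}=-\tau p^{k+1},\qquad p^{k+1}\in\partial D(x^{k+1}). \tag{5}$$

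Our analysis uses the quadratic form

$$Q(u,v)\triangleq\|u\|^2-\langle u,Mv\rangle+\beta\|v\|^2,\qquad Q_k\triangleq Q(e^k,e^{k-1}).$$

When $r=0$, it is classical that each step multiplies $Q_k$ by $\beta$. Orvieto [14] uses invariants of this kind for unconstrained quadratics. The next lemma accounts for the proximal step.

**Lemma 1.** *For $k\ge2$,*

$$Q_{k+1}+\tau D_{k+1}\le\beta\,(Q_k+\tau D_{k-1}). \tag{6}$$

*Proof.* Let $z=\beta x^{k-1}+(1-\beta)x^*$. Since $M$ is symmetric, expanding the inner product below and using (5) gives

$$Q_{k+1}-\beta Q_k=\langle e^{k+1}-Me^k+\beta e^{k-1},\,e^{k+1}-\beta e^{k-1}\rangle=\tau\langle p^{k+1},z-x^{k+1}\rangle .$$

The right side is at most $\tau(D(z)-D_{k+1})$. By convexity, $D(z)\le\beta D_{k-1}$. ∎

**Theorem 1.** *Suppose that*

$$0\le\beta<1,\qquad0<\tau\lambda_{\max}<2(1+\beta). \tag{7}$$

*Then, from any starting points, I-ISTA converges to a solution of (1).*

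*Proof.* Let $h_k=\|e^k\|^2$ and

$$\begin{aligned}U_k&\triangleq\tfrac{1+\beta}2(h_k+h_{k-1})-\langle e^k,Me^{k-1}\rangle\\&=\tfrac{1+\beta}2\|\Delta^k\|^2-\tfrac\tau4\|A\Delta^k\|^2+\tfrac\tau4\|A(e^k+e^{k-1})\|^2.\end{aligned} \tag{8}$$

By (7), there is $\delta>0$ such that

$$U_k\ge\delta\|\Delta^k\|^2+\tfrac\tau4\|A(e^k+e^{k-1})\|^2. \tag{9}$$

This is our only use of the upper bound on $\tau$. Since $Q_k=U_k+\frac{1-\beta}2(h_k-h_{k-1})$, we can define

$$\begin{aligned}W_k&\triangleq Q_k+\tau(D_k+\beta D_{k-1})+\tfrac{(1-\beta)^2}2h_{k-1}\\&=U_k+\tau(D_k+\beta D_{k-1})+\tfrac{1-\beta}2(h_k-\beta h_{k-1}).\end{aligned} \tag{10}$$

Apply Lemma 1 to the first expression. For $k\ge2$,

$$\begin{aligned}W_{k+1}-W_k&\le-(1-\beta)(Q_k+\tau D_k)+\tfrac{(1-\beta)^2}2(h_k-h_{k-1})\\&=-(1-\beta)(U_k+\tau D_k).\end{aligned} \tag{11}$$

The second expression in (10) now gives $h_k\le\beta h_{k-1}+2W_2/(1-\beta)$. So $h_k$ is bounded, and $W_k$ is bounded below. Consequently $W_k$ converges and $U_k+\tau D_k\to0$. By (9), $\Delta^k\to0$ and $Ae^k\to0$. By (3) and lower semi-continuity, every cluster point of $x^k$ is a solution.

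Finally, (10) shows that $h_k-\beta h_{k-1}$ converges, and hence so does $h_k$. This holds for every $x^*\in X^*$. Taking $x^*$ to be a cluster point gives $h_k\to0$. ∎

The region (7) cannot be enlarged. If $r=0$ and $\tau\lambda_{\max}\ge2(1+\beta)$, the recursion along the top eigenvector of $H$ has a characteristic root at most $-1$.

Theorem 1 is close to classical results. Golub and Varga [15] identified two-step linear iterations with successive over-relaxation (SOR) on a doubled system. In the same way, I-ISTA is proximal SOR with parameter $1+\beta$, and convergence of projected SOR is well known [16, 17]. The end of our proof follows Alvarez and Attouch [18]. We have argued directly because Lemma 1 also gives the rate.

## 4. ASYMPTOTIC REDUCTION TO A CONE

From now on $r$ is polyhedral. Define the *optimal face*

$$\Omega\triangleq\{x:D(x)=0\}.$$

By (3), $X^*=\{x\in\Omega:Ax=Ax^*\}$. Both sets are polyhedra. For Problem ℓ₁-LS,

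$$\Omega=\{x:\ x_i=0\text{ for }i\notin E,\ \ g_i^*x_i\ge0\text{ for }i\in E\},\qquad E\triangleq\{i:|g_i^*|=\gamma\}.$$

The set $E$ is the support of $x^*$ under strict complementarity, and may be larger otherwise.

The following lemma is the familiar weak sharpness of polyhedral functions [19].

**Lemma 2.** *There are $c,C>0$ such that, for all $x$,*

$$D(x)\ge c\operatorname{dist}(x,\Omega),\qquad\operatorname{dist}(x,X^*)\le C\big(\|A(x-x^*)\|+D(x)\big).$$

*Moreover, $\operatorname{prox}_{tD}(v)=P_\Omega(v)$ whenever $t>0$ and $\operatorname{dist}(v,\Omega)\le tc$.*

*Proof.* On its polyhedral domain, $D$ is a maximum of finitely many affine functions. Both inequalities are therefore cases of Hoffman's bound.

Let $x=P_\Omega(v)$ and $p=(v-x)/t$. Then $p\in\mathcal N_\Omega(x)$ and $\|p\|\le c$. For every $z$,

$$\langle p,z-x\rangle\le\langle p,z-P_\Omega(z)\rangle\le c\operatorname{dist}(z,\Omega)\le D(z).$$

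Thus $p\in\partial D(x)$, which means $x=\operatorname{prox}_{tD}(v)$. ∎

For $\bar x\in X^*$, define the polyhedral convex cone

$$K(\bar x)\triangleq\mathcal T_\Omega(\bar x)\cap\mathcal N_{X^*}(\bar x).$$

It consists of the directions that stay in the optimal face and are normal to the solution set. Part (a) of the next theorem is an identification result in the tradition of [3, 10]. Part (b) takes the place of linearization, and part (c) takes the place of uniqueness.

**Theorem 2.** *Suppose that the iterates of I-ISTA converge to $\bar x\in X^*$, and take $x^*=\bar x$ in the notation above. Then:*

*(a) $x^{k+1}=P_\Omega(v^k)$ for all large $k$;*

*(b) $Q_k\le C\beta^k$ for some $C$ and all large $k$;*

*(c) $\operatorname{dist}(e^k,K(\bar x))=O(\beta^k)$.*

*Proof.* Since $v^k\to\bar x\in\Omega$, part (a) follows from (4) and Lemma 2. Thus $D_k=0$ for large $k$, and Lemma 1 becomes $Q_{k+1}\le\beta Q_k$. This proves (b).

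By (a), there is $k_0$ such that, for all $k\ge k_0$, we have $x^k\in\Omega$ and

$$\tau p^{k+1}=v^k-x^{k+1}\in\mathcal N_\Omega(x^{k+1})\subseteq\mathcal N_\Omega(\bar x).$$

Let $d\in\mathcal T_{X^*}(\bar x)$. Then $Ad=0$ and $d\in\mathcal T_\Omega(\bar x)$, so $\langle p^{k+1},d\rangle\le0$. Equation (5) reads $\Delta^{k+1}=\beta\Delta^k-\tau He^k-\tau p^{k+1}$. Hence

$$\langle\Delta^{k+1},d\rangle\ge\beta\langle\Delta^k,d\rangle\qquad(k\ge k_0). \tag{12}$$

By induction, $\langle\Delta^j,d\rangle\ge-\beta^{j-k_0}\|\Delta^{k_0}\|\|d\|$ for $j>k_0$. Because $\bar x$ is the limit, $e^k=-\sum_{j>k}\Delta^j$. Therefore

$$\langle e^k,d\rangle\le\frac{\beta^{k+1-k_0}}{1-\beta}\|\Delta^{k_0}\|\,\|d\|\qquad(k\ge k_0). \tag{13}$$

Let $d_1,\dots,d_J$ generate $\mathcal T_{X^*}(\bar x)$. Then

$$K(\bar x)=\{u\in\mathcal T_\Omega(\bar x):\langle u,d_i\rangle\le0\text{ for all }i\}.$$

The vector $e^k$ lies in $\mathcal T_\Omega(\bar x)$, and by (13) it violates the remaining inequalities by $O(\beta^k)$. Hoffman's bound gives (c). ∎

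## 5. RATE OF CONVERGENCE OF I-ISTA

If $\Omega=X^*$, Theorem 2 shows that all late iterates are exact solutions. We set this trivial case aside for the rest of the paper. Let $V$ be the linear span of $\Omega-\Omega$, and define

$$\mu_*\triangleq\inf_{x\in\Omega\setminus X^*}\frac{\|A(x-x^*)\|^2}{\operatorname{dist}(x,X^*)^2},\qquad L_*\triangleq\max_{d\in V,\ \|d\|=1}\|Ad\|^2. \tag{14}$$

**Lemma 3.** *We have $0<\mu_*\le L_*\le\lambda_{\max}$, and*

$$\mu_*=\min\{\|Ad\|^2:\ \bar x\in X^*,\ d\in K(\bar x),\ \|d\|=1\}.$$

*Proof.* If $x\in\Omega\setminus X^*$ and $\bar x=P_{X^*}(x)$, then $d=x-\bar x$ lies in $K(\bar x)$, and the quotient in (14) equals $\|Ad\|^2/\|d\|^2$.

Conversely, let $0\ne d\in K(\bar x)$. For small $t>0$, the point $\bar x+td$ lies in $\Omega$ and projects onto $\bar x$. It is not a solution, so $Ad\ne0$, and its quotient is again $\|Ad\|^2/\|d\|^2$.

There are finitely many cones $K(\bar x)$, each closed and contained in $V$. The claims follow by compactness. ∎

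For Problem ℓ₁-LS, $L_*=\lambda^E_{\max}$ and $\mu_*\ge\lambda^E_{\min}$. Under the hypotheses of [1], $K(x^*)=V$ and $\mu_*=\lambda^E_{\min}$.

When $\tau L_*<2(1+\beta)$, define

$$\sigma\triangleq\max\{1+\beta-\tau\mu_*,\ \tau L_*-1-\beta\},\qquad q\triangleq\begin{cases}\sqrt\beta,&\sigma\le2\sqrt\beta,\\[2pt] \frac12\big(\sigma+\sqrt{\sigma^2-4\beta}\big),&\sigma>2\sqrt\beta.\end{cases} \tag{15}$$

Then $0\le\sigma<1+\beta$ and $q<1$. The number $q$ is the largest modulus of a root of $z^2-(1+\beta-\tau\lambda)z+\beta$ over $\lambda\in[\mu_*,L_*]$. In other words, it is the heavy-ball rate for that spectral interval. Put $q'=\beta/q$, with $q'=0$ if $q=0$. Then

$$0\le q'\le q,\qquad qq'=\beta,\qquad q+q'=\max\{\sigma,2\sqrt\beta\}. \tag{16}$$

**Theorem 3.** *Let $r$ be polyhedral and let $(\tau,\beta)$ satisfy (7). From any starting points, I-ISTA converges to some $\bar x\in X^*$, and*

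$$\|x^k-\bar x\|=\begin{cases}O(q^k),&\sigma\ne2\sqrt\beta,\\ O(kq^k),&\sigma=2\sqrt\beta.\end{cases} \tag{17}$$

*Moreover, $F(x^k)-F^*\le\frac{L_*}2\|x^k-\bar x\|^2$ for all large $k$.*

*Proof.* Convergence follows from Theorem 1. The rest of the proof uses only this convergence and $\tau L_*<2(1+\beta)$. Write $K=K(\bar x)$ and $e^k=x^k-\bar x$.

Let $u,v\in K$ be unit vectors. Then $u+v\in K$ and $u-v\in V$. By Lemma 3 and the definition of $L_*$,

$$\begin{aligned}4\langle u,Mv\rangle&=\langle u+v,M(u+v)\rangle-\langle u-v,M(u-v)\rangle\\&\le(1+\beta-\tau\mu_*)\|u+v\|^2+(\tau L_*-1-\beta)\|u-v\|^2\le4\sigma .\end{aligned}$$

By homogeneity,

$$Q(u,v)\ge\|u\|^2-\sigma\|u\|\|v\|+\beta\|v\|^2\qquad\text{for all }u,v\in K. \tag{18}$$

Let $u^k=P_K(e^k)$ and $a_k=\|u^k\|$. By Theorem 2(c), $u^k=e^k+O(\beta^k)$. The sequence $e^k$ is bounded, so

$$Q(u^k,u^{k-1})=Q_k+O(\beta^k). \tag{19}$$

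By Theorem 2(b), the left side is at most $C\beta^k$ for large $k$.

Suppose first that $\sigma<2\sqrt\beta$. Minimizing the right side of (18) over $\|v\|$ gives $(1-\frac{\sigma^2}{4\beta})a_k^2\le C\beta^k$. Thus $a_k=O(q^k)$.

For any $\sigma$, (16) and (18) give

$$(a_k-qa_{k-1})(a_k-q'a_{k-1})\le Q(u^k,u^{k-1}).$$

The second factor is at least as large as the first. Consequently,

$$a_k\le qa_{k-1}+\sqrt{[Q(u^k,u^{k-1})]_+}\,. \tag{20}$$

The last term is $O(\beta^{k/2})$. If $\sigma>2\sqrt\beta$, then $q>\sqrt\beta$ and $a_k=O(q^k)$. If $\sigma=2\sqrt\beta$, then $a_k=O(kq^k)$. Since $\|e^k\|\le a_k+O(\beta^k)$, this proves (17).

For large $k$ we have $x^k\in\Omega$, so the objective bound follows from (3). ∎

**Corollary 1.** *Let $0<\mu\le\mu_*$ and $L\ge L_*$, and set*

$$\rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\qquad\tau=\frac4{(\sqrt L+\sqrt\mu)^2},\qquad\beta=\rho^2. \tag{21}$$

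*If $L+\mu>\lambda_{\max}$, in particular if $L=\lambda_{\max}$, then $\|x^k-\bar x\|=O(k\rho^k)$. The infimum of $q$ over the region (7) is*

$$\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1},\qquad\hat\kappa\triangleq\max\Big\{\frac{L_*}{\mu_*},\ \frac{\lambda_{\max}}{\mu_*}-1\Big\}. \tag{22}$$

*Proof.* We have $\tau\mu=(1-\rho)^2$, $\tau L=(1+\rho)^2$ and $\tau(L+\mu)=2(1+\beta)$. So (7) holds, $\sigma\le2\rho$ and $q=\rho$. Taking $\mu=\mu_*$ and $L\downarrow\hat\kappa\mu_*$ approaches (22).

Conversely, for any parameters satisfying (7), equations (15) and (16) give

$$\tau\mu_*\ge(1-q)(1-q')\ge(1-q)^2,\qquad\tau L_*\le(1+q)(1+q')\le(1+q)^2. \tag{23}$$

Also $\tau\lambda_{\max}<2(1+q^2)=(1+q)^2+(1-q)^2$. Hence $\hat\kappa\le(1+q)^2/(1-q)^2$. ∎

The next theorem shows that the constants in (14) are the right ones.

**Theorem 4.** *Let $r$ be polyhedral and assume (7).*

*(a) Suppose $\sigma=1+\beta-\tau\mu_*\ge2\sqrt\beta$, as holds for (21) with $\mu=\mu_*$. Then, on every instance, some start $x^{-1}=x^0$ gives $\|x^k-\bar x\|\ge t_0q^k$ for all $k$, with $t_0>0$. If $\sigma=2\sqrt\beta$, it also gives $\|x^k-\bar x\|\ge t_0(1-q)kq^k$.*

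*(b) Suppose $X^*$ is a single point in the relative interior of $\Omega$, as under the hypotheses of [1]. Then, for all $(\tau,\beta)$ in (7), some start $x^{-1}=x^0$ has rate exactly $q$.*

*Proof.* Given $\bar x\in X^*$, a unit vector $d$ and a number $\lambda$, put $\nu=\lambda d-Hd$ and

$$t_{-1}=t_0>0,\qquad t_{k+1}=(1+\beta-\tau\lambda)t_k-\beta t_{k-1}.$$

If $x^j=\bar x+t_jd$ for $j=k-1,k$, then $v^k=\bar x+t_{k+1}d+\tau t_k\nu$. By Lemma 2 and induction, I-ISTA generates $x^k=\bar x+t_kd$ provided that, for all $k\ge0$,

$$\bar x+t_{k+1}d\in\Omega,\qquad t_k\nu\in\mathcal N_\Omega(\bar x+t_{k+1}d),\qquad\|t_k\nu\|\le c. \tag{24}$$

(a) Take $\lambda=\mu_*$, and let $\bar x,d$ attain the minimum in Lemma 3. Choose $\varepsilon>0$ with $\bar x+\varepsilon d\in\Omega$. The function

$$\psi(x)=\tfrac12\|A(x-\bar x)\|^2-\tfrac{\mu_*}2\operatorname{dist}(x,X^*)^2$$

is differentiable and is nonnegative on $\Omega$. For $0<t\le\varepsilon$, it vanishes at $\bar x+td$, where its gradient is $-t\nu$. First-order optimality gives $\nu\in\mathcal N_\Omega(\bar x+td)$. By continuity this also holds at $t=0$.

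Since $\sigma=q+q'$, the scalar recursion gives

$$t_{k+1}-qt_k=(q')^{k+1}(1-q)t_0\ge0.$$

Thus $t_k\ge t_0q^k$. When $q'=q$, it gives $t_k=t_0q^k(1+(1-q)k)$. Moreover, $t_{k+1}-t_k=\beta(t_k-t_{k-1})-\tau\mu_*t_k\le0$ by induction. So $0\le t_k\le t_0$, and (24) holds if $t_0$ is small. Finally, $t_k\to0$ because $q<1$.

(b) Here $K(\bar x)=V$, so $\mu_*$ and $L_*$ are the extreme eigenvalues of $P_VH$ on $V$. Choose $\lambda\in\{\mu_*,L_*\}$ with $|1+\beta-\tau\lambda|=\sigma$, and let $d\in V$ be a corresponding unit eigenvector. Then $\nu\in V^\perp$, so all multiples of $\nu$ are normal to $\Omega$.

The sequence $t_k$ is bounded by a fixed multiple of $t_0$, so (24) holds for small $t_0$. If $\beta=0$, then $|t_k|=t_0q^k$. If $\beta>0$, then $t_{-1}=t_0$ and $1$ is not a characteristic root, so both modes of the recursion are present. In either case $\limsup|t_k|^{1/k}=q$. ∎

### Remarks on Theorem 3

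Write $\kappa'=\lambda_{\max}/\mu_*$, which agrees with (2) under the hypotheses of [1]. The earlier parameter regions do not permit acceleration. If $\beta<1/3$ and $\tau\lambda_{\max}<2$, then (23) and $q'\le\sqrt\beta$ give $q>1-5/\kappa'$. If $\tau\lambda_{\max}<2(1-\beta)$, then (23) and $1-\beta\le2(1-q')$ give $q>1-4/\kappa'$. By contrast, Corollary 1 gives a rate of about $1-2/\sqrt{\kappa'}$ for large $\kappa'$. This also improves on the value of about $1-\sqrt{2/\kappa'}$ that (2) would give without the restriction on $\beta$.

If $F-F^*\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$ near $X^*$, then $\mu\le\mu_*$ by (3) and Lemma 3. The same holds if $f$ is $\mu$-strongly convex. So for (1) with polyhedral $r$, Corollary 1 asymptotically achieves $c=4$ in the objective estimate of [12]. To leading order, it at least doubles the exponent of the distance rates in [10, 13].

We do not bound the time at which the asymptotic regime begins. Outside the cases in Theorem 4, a particular instance may converge faster than $q$.

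## 6. PRACTICAL CONSIDERATIONS FOR I-ISTA

The tuning (21) with $L=\lambda_{\max}$ satisfies (7) for every $\mu\in(0,\lambda_{\max}]$. Overestimating $\mu_*$ therefore never destroys convergence, and (15) gives the resulting rate bound.

### 6.1. Removing the Dependence on $\lambda_{\max}$

In sparse recovery $\lambda_{\max}$ can be much larger than $L_*$, and it then dominates (22). Global convergence used $\lambda_{\max}$ only through (9), which can be checked along the iterates. Algorithm 2 restarts the inertia when the check fails. Restarting is a familiar device [20], although our test is on curvature. The test needs only the product $Az$, which the next gradient requires anyway.

**Algorithm 2** Safeguarded I-ISTA

**Require:** $\beta\in[0,1)$ and $\tau,L>0$ with $\tau L<2(1+\beta)$; a point $x^0=\hat x^0$ with $r(x^0)<\infty$.

For $k=0,1,\dots$:

1. Compute $z=\operatorname{prox}_{\tau r}\big(x^k-\tau\nabla f(x^k)+\beta(x^k-\hat x^k)\big)$.
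2. If $\|A(z-x^k)\|^2\le L\|z-x^k\|^2$, accept: set $x^{k+1}=z$ and $\hat x^{k+1}=x^k$.
3. Otherwise restart: with $w^k=(x^k+\hat x^k)/2$, set
$$x^{k+1}=\hat x^{k+1}=\operatorname{prox}_{r/\lambda_{\max}}\big(w^k-\nabla f(w^k)/\lambda_{\max}\big).$$

**Theorem 5.** *Let $r$ be polyhedral and $L\ge L_*$. Algorithm 2 restarts finitely often, converges to some $\bar x\in X^*$, and satisfies (17). In particular, the tuning (21) with $\mu=\mu_*$ and $L=L_*$ gives*

$$\|x^k-\bar x\|=O\left(k\Big(\frac{\sqrt{L_*/\mu_*}-1}{\sqrt{L_*/\mu_*}+1}\Big)^k\right).$$

*Proof.* Define $\Delta^k$ and $U_k$ as before, with $\hat x^k$ in place of $x^{k-1}$, and let $w^k=(x^k+\hat x^k)/2$ for every $k$. Every pair satisfies $\|A\Delta^k\|^2\le L\|\Delta^k\|^2$. Hence (9) holds with $\delta=(2(1+\beta)-\tau L)/4$. Let

$$\Phi_k\triangleq U_k+\tau D(x^k)+\tau D(\hat x^k).$$

By (3), (9) and convexity of $D$,

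$$\Phi_k\ge\delta\|\Delta^k\|^2+2\tau\big(F(w^k)-F^*\big). \tag{25}$$

At an accepted step, take the inner product of (5) with $x^{k+1}-\hat x^k$. This gives

$$\begin{aligned}U_{k+1}-U_k+\tfrac{1-\beta}2\|x^{k+1}-\hat x^k\|^2&=\tau\langle p^{k+1},\hat x^k-x^{k+1}\rangle\\&\le\tau\big(D(\hat x^k)-D(x^{k+1})\big).\end{aligned}$$

Thus $\Phi_{k+1}\le\Phi_k$.

At a restart, $\Phi_{k+1}=2\tau(F(x^{k+1})-F^*)$. The proximal gradient inequality [21, Lemma 2.3] states that, for all $x$,

$$F(x^{k+1})\le F(x)+\lambda_{\max}\langle w^k-x^{k+1},w^k-x\rangle-\tfrac{\lambda_{\max}}2\|w^k-x^{k+1}\|^2.$$

Apply it with $x=w^k$ and with $x=P_{X^*}(w^k)$. Using (25), we obtain

$$\begin{aligned}\Phi_{k+1}&\le\Phi_k-\tau\lambda_{\max}\|w^k-x^{k+1}\|^2,\\ \Phi_{k+1}&\le2\tau\lambda_{\max}\|w^k-x^{k+1}\|\operatorname{dist}(w^k,X^*).\end{aligned} \tag{26}$$

So $\Phi_k$ is nonincreasing. By (3), (25) and Lemma 2, $\operatorname{dist}(w^k,X^*)$ is bounded.

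Suppose there are infinitely many restarts. Along them, $\|w^k-x^{k+1}\|\to0$ by the first inequality in (26). The second inequality and monotonicity then give $\Phi_k\to0$. By (25) and Lemma 2, $\Delta^k\to0$ and $\operatorname{dist}(w^k,X^*)\to0$.

Write both proximal steps in terms of $D$, as in (4). The distances of their arguments to $\Omega$ tend to zero, so by Lemma 2 their outputs eventually lie in $\Omega$. For all large $k$, therefore, $z-x^k\in V$. The test then succeeds because $L\ge L_*$, a contradiction.

After the last restart the method is I-ISTA and (9) holds. The proof of Theorem 1 gives convergence, and the proof of Theorem 3 gives (17). For the tuning (21), $\tau L=(1+\rho)^2<2(1+\beta)$ and $q=\rho$. ∎

Under the hypotheses of [1], this rate is the first term of (2) alone.

### 6.2. Increasing Inertia

The experiments in [1] use $\tau=2/\lambda_{\max}$ and $\beta_k=\max\{0,\beta-1/k\}$ with $\beta$ between $0.9$ and $0.99$. The following result covers these choices.

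**Proposition 1.** *Let $r$ be polyhedral and assume (7). Run Algorithm 1 with inertia $\beta_k\in[0,\beta]$ at step $k$, where $\epsilon_k\triangleq\beta-\beta_k$ is square-summable. Then the iterates converge to a solution with rate at most $q$.*

*Proof.* Keep $M$, $Q_k$ and $W_k$ as defined with $\beta$. The right side of (5) gains the term $-\epsilon_k\Delta^k$. Hence the right sides of (6) and (11) gain

$$\xi_k=-\epsilon_k\langle\Delta^k,e^{k+1}-\beta e^{k-1}\rangle.$$

Let $\bar h_k=\max_{j\le k}h_j$. By (9) and Young's inequality, $\xi_k\le\frac{1-\beta}2U_k+C\epsilon_k^2\bar h_{k+1}$. Sum (11) from $k_1\ge2$ and use (10). For $k\ge k_1$,

$$h_k\le\Big(\beta+C'\sum_{j\ge k_1}\epsilon_j^2\Big)\bar h_k+\frac{2|W_{k_1}|}{1-\beta},$$

where $C'$ does not depend on $k_1$. The bracket is less than one for large $k_1$, so $h_k$ is bounded. Thus (11) holds with half the decrease and a summable error. Convergence follows as in Theorem 1.

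Now take $x^*$ to be the limit. The proof of Theorem 2(a) is unchanged. Inequality (12) holds with $\beta_k\in[0,\beta]$ in place of $\beta$, which still gives (13). So Theorem 2(c), (19) and (20) remain valid.

Fix $s\in(q,1)$ and let $\Theta_k=\max_{0\le j\le k}s^{-j}\|e^j\|$. For large $k$,

$$Q_{k+1}\le\beta Q_k+C\epsilon_ks^{2k}\Theta_{k+1}^2.$$

Since $s^2>\beta$ and $\epsilon_k\to0$, it follows that $Q_k\le O(\beta^k)+o(1)s^{2k}\Theta_k^2$. By (19) and (20),

$$s^{-k}\|e^k\|\le\big(q/s+o(1)\big)\Theta_k+O(1).$$

Hence $\Theta_k$ is bounded. Letting $s\downarrow q$ completes the proof. ∎

## 7. EXAMPLES

Two instances of Problem ℓ₁-LS with $\gamma>0$ show that the usual eigenvalues cannot replace $\mu_*$.

**Example 1** *(degenerate solution).* For $-1<\theta\le1$, take

$$A^TA=\begin{bmatrix}1&0&0\\0&1&\theta\\0&\theta&1\end{bmatrix},\qquad x^*=(1,0,0)^T,$$

and choose $y$ so that $g^*=\gamma(1,1,1)^T$. Then $\Omega=\mathbb R^3_+$, the solution is unique, $\mu_*=\min\{1,1+\theta\}$ and $L_*=\lambda_{\max}=1+|\theta|$.

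At $\theta=1$, strict complementarity fails and $\lambda^E_{\min}=0$. Corollary 1 still gives the rate $(\sqrt2-1)/(\sqrt2+1)$. As $\theta\to-1$, the eigenvalue on the support of $x^*$ remains $1$. Yet by Theorem 4(a), the worst-case rate tends to $1$ for any fixed $\beta\in[0,1)$ and $0<\tau<1+\beta$. A formula based only on the support is therefore false without strict complementarity.

**Example 2** *(non-unique solution).* Take $A=[1\ \ 1]$ and $y>\gamma$. Then $\Omega=\mathbb R_+^2$ and $X^*=\{x\ge0:x_1+x_2=y-\gamma\}$. The only nonzero eigenvalue of $A^TA$ is $2$. At the endpoint $\bar x=(y-\gamma,0)$, however, $K(\bar x)=\{d:0\le d_2\le d_1\}$, and $\mu_*=1$. The slow trajectory of Theorem 4(a) approaches this endpoint along the first axis.
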